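\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{xspace}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mAD}{\text{AD}\xspace}
\newcommand{\mSH}{\text{Sh}\xspace}
\newcommand{\mCE}{\textbf{CE}\xspace}
\newcommand{\mCS}{\textbf{CS}\xspace}
\newcommand{\mADD}{\textbf{ADD}\xspace}
\newcommand{\mZOT}{\textbf{ZOT}\xspace}
\newcommand{\mFOT}{\textbf{FOT}\xspace}

\begin{document}
\title{A short proof of the characterization of the $\alpha$-value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abe (2026) characterized the $\alpha$-value for games with coalition structures by component efficiency, component symmetry, additivity, and full outside option transfer. We give a short, self-contained proof, with the same axioms and the same domain. Summing the transfer axiom over a component yields the payoff of a null player, and the payoffs of null players determine all the others. The proof needs no repeated removal of players and no case analysis of unanimity games. It also gives Abe's companion characterization of the Aumann-Dr\`{e}ze value.
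\end{abstract}

\noindent Keywords: $\alpha$-value; axiomatization; coalition structure; null player\\
\noindent JEL Classification: C71

\section{Introduction}\label{SEC_INTRO}

Consider a small version of the gloves game discussed by Casajus (2009). Player $L$ owns a left glove, players $R_1$ and $R_2$ own one right glove each, and a pair of gloves is worth one. The components are
\[
\{\{L,R_1\},\{R_2\}\}.
\]
The value of Aumann and Dr\`{e}ze (1974), or \mAD-value, ignores $R_2$ and pays $1/2$ to both $L$ and $R_1$. The Shapley value of the whole game pays them $2/3$ and $1/6$. The differences, $1/6$ for $L$ and $-1/3$ for $R_1$, measure their \textit{outside option claims}. Now let a player without a glove join $L$ and $R_1$, and suppose that her arrival changes each of their payoffs by the corresponding claim. What does she receive? The component is still worth one, so she must receive $-(1/6-1/3)=1/6$. We did not need to know how $L$ and $R_1$ divided the worth before she arrived. Our proof rests on this calculation.

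Several allocation rules take outside options into account. Wiese (2007) characterized one by prescribing what null players receive in unanimity games. Casajus (2009) obtained another, the $\chi$-value, from an axiom on the splitting of components. Abe (2026) introduced the claims used above and the \textit{$\alpha$-value}, under which each player collects her entire claim from every other member of her component. The main theorem of that paper (Proposition 4.3 there) says that the $\alpha$-value is the only rule with component efficiency, component symmetry, additivity, and \textit{full outside option transfer}. The last axiom, a variant of the null player out property of Derks and Haller (1999), specifies how payoffs change when a null player leaves.

Abe's proof, the only earlier one known to us, treats the transfer axiom as a recursion. It removes the null players of a component one at a time and adds up the changes in a productive player's payoff. This is done separately for the different positions of a unanimity game relative to the coalition structure, and the resulting payoffs are then matched with the $\alpha$-value.

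We show that the recursion need not be solved. As in the example, a single removal determines the payoff of the player who \textit{leaves}, because component efficiency eliminates the unknown payoffs in the smaller game. Once the payoffs of null players are known, the other three axioms determine the rest.

The ingredients have earlier sources. The passage from null players to all players is the unanimity game argument of Shapley (1953), which also underlies the characterizations of Aumann and Dr\`{e}ze (1974) and Wiese (2007). For the grand coalition, our summation is the familiar deduction of the null player property from efficiency and null player out, and Abe (2026, Proposition 4.1) uses it in that case. Settling the grand coalition first follows Casajus (2009). Our contribution is to perform the summation for every coalition structure, which makes the recursion and the case analysis unnecessary.

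Section \ref{SEC_PREL} fixes the notation, and Section \ref{SEC_CHAR} states the axioms and the results. Section \ref{SEC_CONC} compares the two proofs. Section \ref{SEC_PROOFS} proves the propositions.

\section{Preliminaries}\label{SEC_PREL}

\subsection{Games with coalition structures}\label{SUBSEC_GAMES}

Throughout, $N$ ranges over the finite nonempty subsets of a countably infinite set of players. We write $\mG(N)$ for the set of functions $v:2^N\to\mR$ with $v(\emptyset)=0$. A \textit{CS-game} is a triple $(N,v,\mP)$, where $v\in\mG(N)$ and the \textit{coalition structure} $\mP$ is a partition of $N$. The blocks of $\mP$ are its \textit{components}, and $\mP(i)$ is the component of player $i$. A \textit{CS-value} $f$ assigns a vector $f(N,v,\mP)\in\mR^N$ to every CS-game.

The restriction of $v$ to the subsets of $C$ is written $v|_C$. If $|\mP(k)|\geq 2$, \textit{removing} player $k$ gives the CS-game $(N\setminus\{k\},v^{-k},\mP^{-k})$, where $v^{-k}=v|_{N\setminus\{k\}}$ and $\mP^{-k}$ is $\mP$ with $\mP(k)$ replaced by $\mP(k)\setminus\{k\}$.

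Player $k$ is \textit{null} in $v$ if $v(S\cup\{k\})=v(S)$ for all $S\subseteq N\setminus\{k\}$. Players $i$ and $j$ are \textit{symmetric} in $v$ if $v(S\cup\{i\})=v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$. Both properties persist in any restriction of $v$ that contains the players concerned.

For nonempty $T\subseteq N$, the \textit{unanimity game} $u_T$ takes the value $1$ on the supersets of $T$ and $0$ elsewhere. By M\"{o}bius inversion, every $v\in\mG(N)$ is a finite sum of games $\lambda u_T$ with $\lambda\in\mR$.

The \textit{Shapley value} $\mSH_i(N,v)$ is the expectation of $v(S\cup\{i\})-v(S)$, where $S$ is the set of predecessors of $i$ in a uniformly random ordering of $N$. We use its elementary properties (Shapley, 1953): it is additive in $v$, distributes exactly $v(N)$, pays symmetric players equally, and pays null players zero. Moreover, removing a null player does not change the Shapley value of any other player. Indeed, deleting her from a uniformly random ordering leaves a uniformly random ordering of the others, with the same marginal contributions. The \textit{\mAD-value} is given by
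\[
\mAD_i(N,v,\mP)=\mSH_i(\mP(i),v|_{\mP(i)}).
\]

\subsection{Outside option claims in the $\alpha$-value}

Following Abe (2026), let $\omega^*_i(N,v,\mP)=\mSH_i(N,v)-\mAD_i(N,v,\mP)$ be the outside option claim of player $i$, and define the \textit{$\alpha$-value} by
\begin{equation}\label{EQ_ALPHA}
\alpha_i(N,v,\mP)=\mAD_i(N,v,\mP)+\sum_{j\in\mP(i)}\bigl(\omega^*_i(N,v,\mP)-\omega^*_j(N,v,\mP)\bigr).
\end{equation}
Abe's definition writes the sum as $|\mP(i)|\,\omega^*_i-\sum_{j\in\mP(i)}\omega^*_j$. The pairwise form, which Abe uses for interpretation, is more convenient for checking the axioms. If there is only one component, all claims vanish, and hence
\begin{equation}\label{EQ_GRAND}
\alpha(N,v,\{N\})=\mSH(N,v).
\end{equation}

\section{CS-values and the payoffs of null players}\label{SEC_CHAR}

\subsection{Axioms for CS-values}

Each axiom below is imposed on all CS-games $(N,v,\mP)$. The first three are standard.

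\begin{itemize}
\item[] \textbf{Component Efficiency (\mCE).} $\sum_{i\in C}f_i(N,v,\mP)=v(C)$ for all $C\in\mP$.

\item[] \textbf{Component Symmetry (\mCS).} $f_i(N,v,\mP)=f_j(N,v,\mP)$ whenever $i$ and $j$ are symmetric in $v$ and lie in the same component.

\item[] \textbf{Additivity (\mADD).} $f(N,v+w,\mP)=f(N,v,\mP)+f(N,w,\mP)$ for all $w\in\mG(N)$.
\end{itemize}

The \mAD-value satisfies all three, since it applies the Shapley value within each component. The next two axioms are due to Abe (2026).

\begin{itemize}
\item[] \textbf{Zero Outside Option Transfer (\mZOT).} If $k$ is null in $v$, $C=\mP(k)$, and $i\in C\setminus\{k\}$, then
\[
f_i(N,v,\mP)-f_i(N\setminus\{k\},v^{-k},\mP^{-k})=0.
\]

\item[] \textbf{Full Outside Option Transfer (\mFOT).} If $k$ is null in $v$, $C=\mP(k)$, and $i\in C\setminus\{k\}$, then
\[
f_i(N,v,\mP)-f_i(N\setminus\{k\},v^{-k},\mP^{-k})=f_i(N,v,\{N\})-f_i(C,v|_C,\{C\}).
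\]
\end{itemize}

\subsection{Reduction to null players}

Both transfer axioms speak of the players who stay. Under \mCE, they also fix the payoff of the player who leaves: it equals the total gain of the others from her departure.

\begin{proposition}\label{PROP_SUM}
Let $f$ satisfy \mCE. If $(N,v,\mP)$ is a CS-game, $k$ is null in $v$, and $C=\mP(k)$, then
\[
f_k(N,v,\mP)=\sum_{i\in C\setminus\{k\}}\bigl(f_i(N\setminus\{k\},v^{-k},\mP^{-k})-f_i(N,v,\mP)\bigr).
\]
\end{proposition}

Shapley's uniqueness argument does not require null players to receive zero. It only requires their payoffs to be known.

\begin{proposition}\label{PROP_NULL}
Let $f$ and $g$ satisfy \mCE, \mCS, and \mADD, and fix $N$ and $\mP$. Suppose that $f_k(N,v,\mP)=g_k(N,v,\mP)$ for every $v\in\mG(N)$ and every null player $k$ in $v$. Then $f(N,v,\mP)=g(N,v,\mP)$ for every $v\in\mG(N)$.
\end{proposition}

\subsection{The $\alpha$-value}

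These two facts give the uniqueness part of the main theorem.

\begin{proposition}[Abe, 2026, Proposition 4.3]\label{PROP_ALPHA}
The $\alpha$-value satisfies \mCE, \mCS, \mADD, and \mFOT, and it is the only CS-value that does.
\end{proposition}

They do the same for its companion.

\begin{proposition}[Abe, 2026, Proposition 4.4]\label{PROP_AD}
The \mAD-value satisfies \mCE, \mCS, \mADD, and \mZOT, and it is the only CS-value that does.
\end{proposition}

\begin{remark}
For completeness, we recall how Abe (2026, Proposition 4.5) places the $\chi$-value between these two values. With $C=\mP(i)$ and arguments suppressed, the $\chi$-value is $\chi_i=\mSH_i+(v(C)-\sum_{j\in C}\mSH_j)/|C|$. Substituting $v(C)=\sum_{j\in C}\mAD_j$ gives
\[
\chi_i=\mAD_i+\frac{1}{|C|}\sum_{j\in C}(\omega^*_i-\omega^*_j)
=\frac{1}{|C|}\,\alpha_i+\Bigl(1-\frac{1}{|C|}\Bigr)\mAD_i.
\]
\end{remark}

\section{Conclusion}\label{SEC_CONC}

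Uniqueness of the $\alpha$-value comes down to two observations.
\begin{enumerate}
\item Under \mCE and \mFOT, the payoff of a null player depends only on payoffs in CS-games with one component, and in those games it is zero.
\item Under \mCE, \mCS, and \mADD, the payoffs of null players determine all payoffs, separately for each coalition structure.
\end{enumerate}
Table \ref{TABLE_COMP} shows which steps of the original uniqueness proof are saved. The axioms are unchanged, so for their independence we refer to Abe (2026, Section 7).

\begin{table}[htbp]
\centering
\caption{The two uniqueness proofs}\label{TABLE_COMP}
\smallskip
\begin{tabular}{lll}
 & Abe (2026) & This paper\\
\hline
Players removed & all null players of a component, in turn & one\\
Position of $T$ relative to $\mP$ & two cases, each with subcases & no cases\\
Payoffs in $\lambda u_T$ & computed and matched with $\alpha$ & not computed\\
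The \mAD-value & a second case analysis & immediate\\
\hline
\end{tabular}
\end{table}

\section{Proofs}\label{SEC_PROOFS}

\subsection*{Proof of Proposition \ref{PROP_SUM}}
\begin{proof}
By \mCE, the right-hand side equals $v(C\setminus\{k\})-\bigl(v(C)-f_k(N,v,\mP)\bigr)$. This includes the case $C=\{k\}$, where the sum is empty. Since $k$ is null, $v(C\setminus\{k\})=v(C)$.
\end{proof}

\subsection*{Proof of Proposition \ref{PROP_NULL}}
\begin{proof}
By \mADD, it suffices to consider $v=\lambda u_T$. Put $d=f(N,v,\mP)-g(N,v,\mP)$. The players outside $T$ are null, so $d$ vanishes outside $T$. The players in $T$ are symmetric, so for $i\in T$, \mCE and \mCS give
\[
0=\sum_{j\in\mP(i)}d_j=|\mP(i)\cap T|\,d_i.
\]
Hence $d=0$.
\end{proof}

\subsection*{Proof of Proposition \ref{PROP_ALPHA}}
\begin{proof}
Sufficiency: When (\ref{EQ_ALPHA}) is summed over a component, the terms $\omega^*_i-\omega^*_j$ cancel in pairs, so $\alpha$ inherits \mCE from the \mAD-value. The Shapley value and the \mAD-value are additive and treat symmetric members of a component equally. The same is therefore true of $\omega^*$, and (\ref{EQ_ALPHA}) gives \mADD and \mCS.

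Let $k$ be null in $v$, $C=\mP(k)$, and $i\in C\setminus\{k\}$. By Section \ref{SUBSEC_GAMES}, $\omega^*_k=0$, and removing $k$ leaves $\mSH_j$, $\mAD_j$, and hence $\omega^*_j$ unchanged for all $j\in C\setminus\{k\}$. Its only effect on (\ref{EQ_ALPHA}) is thus to delete the term $j=k$, which is
\[
\omega^*_i-\omega^*_k=\mSH_i(N,v)-\mSH_i(C,v|_C)
\overset{(\ref{EQ_GRAND})}{=}\alpha_i(N,v,\{N\})-\alpha_i(C,v|_C,\{C\}).
\]
This is \mFOT.

\medskip
Uniqueness: Let $f$ satisfy the four axioms. Substituting \mFOT into Proposition \ref{PROP_SUM} gives, for every CS-game and every null player $k$, with $C=\mP(k)$,
\begin{equation}\label{EQ_KEY}
f_k(N,v,\mP)=\sum_{i\in C\setminus\{k\}}\bigl(f_i(C,v|_C,\{C\})-f_i(N,v,\{N\})\bigr).
\end{equation}
By sufficiency, (\ref{EQ_KEY}) also holds with $\alpha$ in place of $f$.

If $\mP=\{N\}$, then $C=N$ and the right-hand side of (\ref{EQ_KEY}) is zero for both values. By Proposition \ref{PROP_NULL}, $f$ and $\alpha$ therefore agree on all CS-games with one component. For arbitrary $\mP$, the right-hand side of (\ref{EQ_KEY}) involves only such games, so $f$ and $\alpha$ agree on every null player. By Proposition \ref{PROP_NULL} again, $f=\alpha$.
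\end{proof}

\subsection*{Proof of Proposition \ref{PROP_AD}}
\begin{proof}
The \mAD-value satisfies \mCE, \mCS, and \mADD. It satisfies \mZOT because removing a null player from $(C,v|_C)$ changes no other player's Shapley value. By Proposition \ref{PROP_SUM}, every CS-value satisfying \mCE and \mZOT pays null players zero. Uniqueness now follows from Proposition \ref{PROP_NULL}.
\end{proof}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{2pt}}
\item Abe, T. (2026). How outside options are incorporated into payoff distributions. arXiv:2609.00799.

\item Aumann, R.\,J., and Dr\`{e}ze, J.\,H. (1974). Cooperative games with coalition structures. \textit{International Journal of Game Theory}, 3, 217--237.

\item Casajus, A. (2009). Outside options, component efficiency, and stability. \textit{Games and Economic Behavior}, 65, 49--61.

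\item Derks, J., and Haller, H. (1999). Null players out? Linear values for games with variable supports. \textit{International Game Theory Review}, 1, 301--314.

\item Shapley, L.\,S. (1953). A value for $n$-person games. In H.\,W. Kuhn and A.\,W. Tucker (Eds.), \textit{Contributions to the Theory of Games II} (pp.~307--317). Princeton University Press.

\item Wiese, H. (2007). Measuring the power of parties within government coalitions. \textit{International Game Theory Review}, 9, 307--322.
\end{list}

\end{document}
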